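# A Short Proof that Improving Known Solutions is Hard, Unless PH Collapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranjan, Chari and Rohatgi showed that, unless $PH=\Sigma_3^P$, a polynomial time student cannot always find the lexicographically largest satisfying assignment of a formula of length $n$ from $n^{1-\epsilon}$ counterexamples, for any $\epsilon>0$. We give a short proof of this theorem. It rests on the fact that a longest interaction between student and teacher ends in an optimal solution. It uses no counting argument, no unique solutions, no random reductions and no strategy for the teacher. Under the same assumption, the same lemma gives their bounds for graph problems, and a short derandomization gives their bounds for probabilistic students.

## 1 Introduction

In the counterexample model of Krajíček, Pudlák and Sgall [KPS90], a polynomial time student proposes solutions to an optimization problem. A teacher of unlimited power answers each non-optimal proposal with a better solution. The cost of the problem is the number of such answers that the student needs in the worst case. The main theorem of Ranjan, Chari and Rohatgi [RCR90, Theorem 3] says that $n^{1-\epsilon}$ answers do not suffice for $LEXMAXSAT$, unless the polynomial hierarchy collapses to $\Sigma_3^P$.

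Their proof has three parts. A counting argument, iterated in a greedy covering, produces uniquely satisfiable formulas whose assignments are hard to compute from one another. A simulation of a particular teacher then shows that a good student would compute one of these assignments from the rest. Finally, the reduction of Valiant and Vazirani [VV86] and an amplification argument connect unique satisfiability with the hierarchy. Other problems are treated by repeating the argument with other uniqueness languages.

We replace all three parts by one lemma. If an interaction is as long as possible, then the student's final proposal is optimal, since otherwise the teacher could go on. So a nondeterministic machine that knows this greatest length can certify an optimum by guessing an interaction. To know the length, pack $r$ formulas into one instance on which all interactions have fewer than $r$ counterexamples. Fix formulas one at a time for as long as doing so lowers the greatest possible length. The length runs out before the positions do, and the next free position can hold any formula whose unsatisfiability we want to certify.

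Section 2 gives the definitions and discusses earlier arguments. Section 3 contains the whole proof of the main theorem. Sections 4 and 5 apply its lemma, unchanged, to graph problems and to probabilistic students. Apart from standard NP-completeness results, the only theorem we quote is Yap's, which is also the last step in [RCR90].

## 2 Preliminaries

**Definition 1** *An NP-optimization problem assigns to each instance a set of feasible solutions, of polynomial length and recognizable in polynomial time. Each solution has an integer value, computable in polynomial time, which is to be maximized or minimized. A solution is* better *than another if its value is strictly better, and* optimal *if no feasible solution is better.*

**Example:** In $LEXMAXSAT$ the instance is a boolean formula. The feasible solutions are its satisfying assignments, and the value to be maximized is the assignment read as a binary number.

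So that the student always has a first move, we also allow a dummy solution that is worse than all others. This can only help her. The *size* $n$ of a formula, or of a weighted graph given by its list of edges, is the length of its encoding. The size of an unweighted graph is its number of vertices.

### 2.1 Students and runs

A *student* $S$ is a deterministic polynomial time algorithm. From an instance $I$ and the counterexamples $y_1,\dots,y_j$ received so far, she computes a feasible proposal $S(I,y_1,\dots,y_j)$. A *teacher* accepts the proposal if it is optimal, and otherwise returns a better solution of his choice. A *student with advice* also receives a string of polynomial length that depends only on $n$.

**Definition 2** *A* run *of $S$ on $I$ is a sequence $(y_1,\dots,y_t)$ of feasible solutions, $t\ge 0$, in which each $y_j$ is better than $S(I,y_1,\dots,y_{j-1})$. Its* length *is $t$ and its* outcome *is $S(I,y_1,\dots,y_t)$.*

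The runs are exactly the initial segments of interactions with teachers. Hence $S$ needs at most $k$ counterexamples on $I$, against every teacher, if and only if all runs on $I$ have length at most $k$. A run of polynomial length can be checked, and its outcome computed, in polynomial time.

**Definition 3** *A problem is in $\mathcal C[f(n)]$ if some student needs at most $f(n)$ counterexamples on every instance of size $n$.*

Finitely many instances can be solved by table lookup. So if a problem is not in $\mathcal C[f(n)]$, every student exceeds the bound on infinitely many instances.

**Theorem 1 (Yap [Yap83])** *If $coNP\subseteq NP/poly$, then $PH=\Sigma_3^P$.*

### 2.2 Earlier arguments

The counting method for this model goes back to Krajíček, Pudlák and Takeuti [KPT91]. Hierarchy theorems for the number of rounds were proved in [KPS90] and recently refined by Ježil and Tsintsilidas [JT26]. Those results need only the assumption $NP\not\subseteq P/poly$. Like [RCR90], we need $coNP\not\subseteq NP/poly$.

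The closest predecessor of our proof is an argument of Buss [Bus95] in bounded arithmetic; see also Zambella [Zam96]. It treats a constant number of rounds without counting. It takes an extremal final segment of a list of formulas as advice, feeds the student satisfying assignments in order, and tracks which formulas she satisfies unaided. Our choice of advice is of the same kind. Both are versions of Kadin's hard/easy argument [Kad88], which Chang [Cha97] applied to optimization problems.

What differs here is the quantity that governs the choice, namely the length of a longest run. With it there is no teacher to design, and no need to ask what the student discovers along the way. Certifying an answer by an object of known maximum size is itself familiar from census arguments and bounded query classes [Hem89, Kra93]. The packing of many instances into one by disjunction or disjoint union, and the choice of their number, follow [RCR90].

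## 3 The Lower Bound for Satisfying Assignments

**Notation:** Given a language $L\subseteq\{0,1\}^*$ and a list $X=(x_1,\dots,x_r)$ of strings, $\mathrm{last}(X)$ is the largest $i$ with $x_i\in L$, or $0$ if there is none. We write $xP$ for the list $P$ with $x$ put in front, and $|P|$ for the number of entries of $P$.

**Lemma 1** *Let $L$ be a language, $r=r(m)\ge1$ a polynomial, and $S$ a student, possibly with advice. Suppose that each list $X$ of $r$ strings of length $m$ is mapped in polynomial time to an instance $I_X$ such that, for all large $m$:*

*(a) $\mathrm{last}(X)$ can be computed in polynomial time from $X$ and any optimal solution of $I_X$;*

*(b) every run of $S$ on $I_X$ has length less than $r$.*

*Then $\overline L\in NP/poly$.*

**Proof:** Fix a large $m$. All list entries below have length $m$. For a list $P$ with at most $r$ entries, let

$$M(P)=\text{the greatest length of a run on any } I_X \text{ such that } X \text{ ends with } P .$$

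Then $0\le M(xP)\le M(P)<r$ whenever $|P|<r$. Start with $P$ empty, and while some $x\notin L$ has $M(xP)<M(P)$, replace $P$ by $xP$. Each step lowers $M$, so there are fewer than $r$ steps. The final list $P$ has fewer than $r$ entries, none of them in $L$, and with $t=M(P)$ we have

$$M(xP)=t\qquad\text{for every } x\notin L. \tag{1}$$

The advice is $(P,t)$, together with the student's own advice, if any, for all sizes up to that of the largest $I_X$. On input $x$:

- Guess a list $X$ that ends with $xP$, and guess and check a run of length $t$ on $I_X$.
- Compute $\mathrm{last}(X)$ from the outcome by (a). Accept if it differs from $r-|P|$, the position of $x$.

The outcome of such a run is optimal, because a better solution would extend the run to length $t+1>M(P)$. So $\mathrm{last}(X)$ is computed correctly. Since no entry of $P$ is in $L$, it is the position of $x$ exactly when $x\in L$. Thus no $x\in L$ is accepted. For $x\notin L$ a valid guess exists by (1), and it leads to acceptance. ∎

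**Theorem 2 ([RCR90, Theorem 3])** *If $PH\ne\Sigma_3^P$, then $LEXMAXSAT\notin\mathcal C[n^{1-\epsilon}]$ for every $\epsilon>0$. This holds even for students with advice.*

**Proof:** Suppose that $S$ needs at most $n^{1-\epsilon}$ counterexamples. We may assume $\epsilon<1$. Put $r=m^d$ for an integer $d\ge 3/\epsilon$. For $m\ge2$,

$$n\le rm^3\quad\Longrightarrow\quad n^{1-\epsilon}\le r\,m^{3-3\epsilon-d\epsilon}<r. \tag{2}$$

Take $L=SAT$. Given $X$, let $\varphi_i$ be the formula encoded by $x_i$, with its variables renamed to lie among $w_1,\dots,w_m$. A malformed string stands for *false*. Let $\varphi_0$ be *true*, and put

$$I_X=\bigvee_{i=0}^{r}\bigl([u=i]\wedge\varphi_i\bigr).$$

Here $u$ is a block of $\lceil\log_2(r+1)\rceil$ new variables that come first in the order, and $[u=i]$ is the conjunction of literals saying that $u$ is $i$ in binary.

The largest satisfying assignment of $I_X$ has $u=\mathrm{last}(X)$, which gives (a). The length of $I_X$ is $O(rm\log m)$, so (2) gives (b). By Lemma 1, $\overline{SAT}\in NP/poly$. Hence $coNP\subseteq NP/poly$, and $PH=\Sigma_3^P$ by Theorem 1. ∎

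The bound in terms of the number of variables, noted in [RCR90], comes from the same formulas.

**Corollary 1** *If $PH\neq\Sigma_3^P$, then for no polynomial $p$ is there a student for $LEXMAXSAT$ who needs at most $p(v)$ counterexamples on all formulas with $v$ variables.*

**Proof:** We may take $p$ to be nondecreasing. Choose $r=m^d$ with $d>\deg p$. For large $m$ the formula $I_X$ has at most $2m$ variables and $p(2m)<r$. Apply Lemma 1 and Theorem 1. ∎

## 4 Lower Bounds for Graph Problems

To treat another problem, it is enough to give an NP-complete language $L$ and instances $I_X$ of size at most $rm^3$ that satisfy (a), where $r=m^d$ as above. A student with $n^{1-\epsilon}$ counterexamples then satisfies (b) by (2), and Lemma 1 and Theorem 1 give $PH=\Sigma_3^P$.

The two languages we use are NP-complete [GJ79]. In both, a string of length $m$ encodes a graph with at most $m$ vertices, and a malformed string stands for a fixed negative instance.

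**Theorem 3** *If $PH\ne\Sigma_3^P$, then for every $\epsilon>0$ none of $MAXINDSET$ (largest independent set), $MAXCLIQUE$ (largest clique) and $MINCOVER$ (smallest vertex cover) is in $\mathcal C[n^{1-\epsilon}]$, where $n$ is the number of vertices. This holds even for students with advice.*

**Proof:** Let $L$ consist of the pairs $(G,k)$ such that $G$ has an independent set of size at least $k$. For $x_i=(G_i,k_i)$, let $I_X$ be the disjoint union of $G_1,\dots,G_r$. It has at most $rm$ vertices. A largest independent set of $I_X$ meets each $G_i$ in a largest independent set of $G_i$. It therefore shows which $x_i$ are in $L$, and (a) holds.

The complement of a smallest vertex cover of $I_X$ is a largest independent set of $I_X$. So is a largest clique of the complement graph. This gives (a) for the other two problems. ∎

A student who always repeats the teacher's last answer solves each of these problems with at most $n$ counterexamples, so the exponent in Theorem 3 cannot be improved.

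Next, $MAXCYCLE$ asks for a longest simple cycle of a graph, and $MINTSP$ asks for a Hamiltonian cycle of least weight in a weighted graph.

**Theorem 4** *If $PH\ne\Sigma_3^P$, then for every $\epsilon>0$ neither $MAXCYCLE$ nor $MINTSP$ is in $\mathcal C[n^{1-\epsilon}]$. Here $n$ is the number of vertices for $MAXCYCLE$ and the input length for $MINTSP$. This holds even for students with advice.*

**Proof:** Consider triples $(G,a,b)$ in which $G$ has at least three vertices and $a\ne b$ are two of them. Let $L$ consist of the triples for which $G$ has a Hamiltonian path from $a$ to $b$. For $x_i=(G_i,a_i,b_i)$, join disjoint copies of the $G_i$ into a ring by *links* $b_ia_{i+1}$, with indices modulo $r$.

A cycle crosses the boundary of $G_i$ an even number of times, so it uses both links at $G_i$ or neither. Hence it either lies inside one $G_i$, or consists of all the links and one path from $a_i$ to $b_i$ in each $G_i$. These paths can be chosen independently of each other.

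For $MAXCYCLE$, add each edge $a_ib_i$ if it is missing. This creates no new Hamiltonian path from $a_i$ to $b_i$. Cycles around the ring now exist, and they have at least $2r>m$ vertices. So a longest cycle goes around the ring and takes a longest path from $a_i$ to $b_i$ in each $G_i$. That path covers $G_i$ exactly when $x_i\in L$. The graph has at most $rm$ vertices.

For $MINTSP$, give weight $0$ to the links and to the original edges of each $G_i$. Add all missing edges inside each $G_i$ with weight $1$. Hamiltonian cycles now exist, and one of least weight has weight $0$ inside $G_i$ exactly when $x_i\in L$. The encoding has length $O(rm^2\log m)$.

In both cases (a) holds, and the size is at most $rm^3$ for large $m$. ∎

## 5 Students with Randomness

A *probabilistic student* also receives a uniformly random string $z$ of polynomial length. We write $S_z$ for the student with $z$ fixed. The teacher does not see $z$; letting him see it would only make her task harder.

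**Definition 4** *A problem is in $\mathcal{PC}[f(n)]$ if there are a probabilistic student and a polynomial $q$ with the following property. For every teacher and every instance of size $n$, with probability at least $1/q(n)$ the interaction ends after at most $f(n)$ counterexamples.*

Randomness can be traded for advice with no extra counterexamples, because a solution that beats the best of many proposals beats them all. The proof combines this remark with Adleman's union bound [Adl78].

**Lemma 2** *Let $f$ be polynomially bounded. Every problem in $\mathcal{PC}[f(n)]$ has a deterministic student with advice who needs at most $f(n)$ counterexamples.*

**Proof:** Let $S$ and $q$ be as in Definition 4, with $q$ integer valued. Fix $n$. Consider the pairs $(I,Y)$ in which $I$ has size $n$ and $Y$ is a sequence of $\lfloor f(n)\rfloor+1$ feasible solutions of $I$. There are at most $2^b$ of them, for a positive integer $b$ polynomial in $n$.

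For each pair, take a teacher who answers with the successive entries of $Y$ for as long as they are legal. If $Y$ is a run of $S_z$ on $I$, this teacher gives more than $f(n)$ counterexamples. Therefore

$$\Pr_z[\,Y\text{ is a run of }S_z\text{ on }I\,]\le 1-1/q(n).$$

Choose $N=b\,q(n)$ strings $z_1,\dots,z_N$ independently. The probability that, for some pair, $Y$ is a run on $I$ of every $S_{z_i}$ is at most $2^be^{-b}<1$. Fix strings for which this does not happen, and take them as advice.

The new student simulates $S_{z_1},\dots,S_{z_N}$. In each round she presents the best of their proposals and passes the teacher's answer to all of them. Each of her runs is a run of every $S_{z_i}$, so none has length $\lfloor f(n)\rfloor+1$ or more. ∎

**Theorem 5** *If $PH\ne\Sigma_3^P$, then for every $\epsilon>0$ none of the six problems of Theorems 2, 3 and 4 is in $\mathcal{PC}[n^{1-\epsilon}]$, with size measured as in those theorems.*

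**Proof:** Those theorems hold for students with advice, so Lemma 2 applies. ∎

## 6 Conclusion

The lower bounds of [RCR90, Theorems 3–7] all follow from Lemma 1, under the assumption $PH\ne\Sigma_3^P$. The lemma uses only two facts about a protocol: its runs can be checked efficiently, and a run that cannot be extended ends in an optimum.

The original proof also yields structural information: families of uniquely satisfiable formulas with mutually independent assignments, and a teacher who forces the student to repeat his answers [RCR90, Lemma 1 and Corollary 1]. Our proof bypasses these statements and does not reprove them. Nor does it answer the question in [RCR90] of whether some problem needs superpolynomially many counterexamples, since our instances have size at least $r$.
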